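# Traffic Bisimulation and Stability of Linear Periodic Event-Triggered Controllers Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether a linear system under periodic event-triggered control (PETC) has a finite traffic bisimulation, and that none decides whether it is globally exponentially stable. Each statement holds for one fixed, fully actuated plant of large dimension, with a fixed gain and the standard relative-error triggering condition. The only input is the threshold, and both problems are then equivalent to the halting problem. For the first statement, the loop can be taken arbitrarily close to decoupled integrators under proportional feedback, with a quadratic Lyapunov function. The decay rate and the smallest average inter-sample time of that loop cannot be computed from the threshold to arbitrary accuracy.

## 1 Introduction

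An event-triggered controller transmits a measurement only when the previous one has become too inaccurate. The standard rule, due to Tabuada [2], transmits when the measurement error exceeds a fraction $\sigma$ of the norm of the state. In periodic event-triggered control (PETC, [3]), this condition is checked on a time grid. Once a linear plant and a gain are fixed, the designer chooses $\sigma$ and needs to know whether the loop is stable and what traffic it generates.

Both questions have partial answers. For stability, [3] gives sufficient conditions as linear matrix inequalities. For traffic, [4, 5] build finite models that contain every sequence of inter-event times, together with spurious ones, and [6] gives algebraic tests for their transitions. Gleizer and Mazo [1] set out to find an exact finite model, that is, a bisimulation. They obtained one for a modified controller that switches to periodic sampling near the origin, and derived bounds on the decay rate and sampling frequency of the original controller. Their later procedure [7] returns the exact smallest average inter-sample time when it terminates, and [8] shows that the traffic can be chaotic. These works leave open whether exact answers for unmodified PETC can be computed.

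Negative results are known for other classes. Stability is NP-hard for two linear maps switched by a hyperplane [9], and undecidable for saturated linear systems, piecewise affine systems [10] and linear model predictive control [11]. The undecidability proofs use many switching surfaces, whose number and position can be chosen to suit the computation. In PETC, all transition matrices come from one flow, and each switching surface is determined by the corresponding matrix and by $\sigma$.

The present work shows that both questions are nevertheless undecidable. We construct one loop for which the rational thresholds that admit a finite traffic bisimulation form an undecidable set. It satisfies the Lyapunov assumptions of [1], so the bisimulation algorithm of that paper applies to its modified version at all the thresholds we use. We construct a second loop for which the stabilizing rational thresholds form an undecidable set. In both cases, the thresholds can be confined to any neighborhood of a given value in $(0,1)$, and the checking period can be an arbitrarily small fraction of the inter-event times.

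As in [10], the reduction starts from Hooper's theorem [12], and stacks are stored in real numbers as in [13, 14]. The work lies in running a program with only two inter-event times and one quadratic inequality. We obtain all its instructions as products of two maps close to the identity, using a theorem of Gow and Tamburini [15]. An expanding filter makes the triggering condition reject incorrect instruction sequences. A further coordinate, almost invisible to that condition, lets the program measure $\sigma$.

The loops are fully actuated, their dimension is large, and their matrices satisfy exact algebraic relations. We make no claim about planar, single-input or generic loops.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, $A^*$ for the conjugate transpose, and $|x|_P^2=x^*Px$. The dyadic rationals are $\mathbb D=\mathbb Z[1/2]$, and $\mathbb Q(\mathrm i)$ is the field of Gaussian rationals. We identify $\mathbb C^{n/2}$ with $\mathbb R^n$, which preserves norms. Thus, for complex $\varphi$, the real matrix $\varphi I$ is block diagonal with equal $2\times2$ blocks.

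## 2 Preliminaries

### 2.1 Periodic event-triggered control

A *loop* is a system
$$\dot\xi(t)=A\xi(t)+BK\xi(t_i),\qquad t\in[t_i,t_{i+1}),\qquad \xi(t)\in\mathbb R^n,$$
with $t_0=0$. We take the checking period as the unit of time. With $x_i=\xi(t_i)$, the solution between samples is $\xi(t_i+t)=M(t)x_i$, where
$$M(t)=I+\int_0^t e^{As}\,ds\,(A+BK).\tag{1}$$
Given a threshold $\sigma$ and a maximum inter-event time $\bar k$, the sampling rule is $t_{i+1}=t_i+\kappa(x_i)$ with
$$\kappa(x)=\min\{j\in\{1,\dots,\bar k\}:\ |M(j)x-x|>\sigma|M(j)x|\ \text{ or }\ j=\bar k\}.\tag{2}$$
This is one of the quadratic conditions of [1, 3]. We call the loop *algebraic* if $M(j)$ has algebraic entries for every positive integer $j$.

The system is globally exponentially stable (GES) if there are $c,b>0$ such that every solution satisfies $|\xi(t)|\le ce^{-bt}|\xi(0)|$. Its *decay rate* is the supremum of such $b$. Its *smallest average inter-sample time* (SAIST) is $\inf_{x_0}\liminf_{i\to\infty}t_i/i$.

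### 2.2 Transition systems

The *traffic model* has states $x\in\mathbb R^n$, all of them initial, transitions $x\to M(\kappa(x))x$, and outputs $\kappa(x)$. Its *traces* are the sequences $\kappa(x_0)\kappa(x_1)\dots$. A *bisimulation* with another transition system is a relation between their states that preserves outputs and matches initial states and transitions in both directions [17].

The traffic model has a finite bisimulation if and only if it has finitely many traces. Indeed, two states related to the same abstract state have the same trace. Conversely, the traces themselves, with the shift as transition map, form a bisimilar system.

Let $N_l$ be the number of prefixes of length $l$ of traces. The *traffic entropy* is $\limsup_l l^{-1}\log N_l$, as in [8].

### 2.3 Turing machines

A configuration of a Turing machine consists of a state and an arbitrary infinite tape, recorded relative to the head. The machine is *mortal* if it halts from every configuration, and *immortal* otherwise. Let $\mathcal T_e$ be the machine described by the binary expansion of $e$, or a machine that halts at once if the description is invalid. A set is *$\Sigma_1$-complete* if it is recursively enumerable and the halting problem many-one reduces to it. We use two known facts.

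**Fact 1** ([12]; see also [18]). *The set of $e$ for which $\mathcal T_e$ is mortal is $\Sigma_1$-complete.*

**Fact 2** ([19]). *There is a machine $\mathcal T_{\rm ap}$ with no halting configuration and no periodic configuration.*

No computation of $\mathcal T_{\rm ap}$ has an eventually periodic sequence of states and scanned symbols. Otherwise its configurations at multiples of the period would converge to a periodic configuration.

## 3 Problem formulation

Fix an algebraic loop and $\bar k$.

**Problem 1.** Given a rational $\sigma$, determine whether the traffic model has a finite bisimulation.

**Problem 2.** Given a rational $\sigma$, determine whether the system is GES.

Enumerating sampling sequences, as in [1], eventually confirms every positive answer.

**Proposition 1.** *The positive instances of Problems 1 and 2 are recursively enumerable.*

*Proof.* The states that generate a given finite sequence form a semialgebraic set, so $N_l$ is computable by quantifier elimination [20]. The sequence $N_l$ is nondecreasing. If $N_{l+1}=N_l$, every prefix of length $l$ has a unique extension by one letter. Since tails of traces are traces, it then determines the whole trace. Hence there are finitely many traces if and only if $N_{l+1}=N_l$ for some $l$.

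Similarly, the system is GES if and only if, for some $l$, every $x_0$ satisfies $|x_l|\le|x_0|/2$. For each $l$ this is decidable. ∎

We will show that negative answers cannot always be confirmed.

## 4 Main result

We first build a fixed program whose infinite runs depend on a real parameter $R$. We then express it with two affine maps and one quadratic inequality. Finally, we realize these as a PETC loop whose threshold determines $R$.

### 4.1 A stack program with a timer

The program acts on registers $y\in\mathbb C^d$ and a timer $v\in\mathbb C$. Its operations belong to the group $\mathbb G$ of maps
$$(y,v)\mapsto(Ly+t,\ v+j),\qquad L\in SL_d(\mathbb D),\quad t\in\mathbb D^d,\quad j\in\mathbb Z.$$
It can observe only the quantity
$$\Phi_R(y,v)=|y|^2+|v|^2/R^2,\qquad R\ge1.$$

**Definition 1.** A *program* is a finite directed multigraph. Each edge carries an operation in $\mathbb G$ and a guard, either $\Phi_R\le c$ or $\Phi_R\ge c$, whose *level* $c$ does not depend on $R$. A *run* is an infinite path, starting at any vertex, with values $(y,v)$ updated by the operations. Guards are evaluated before operations. The run is *strict* if every guard holds with margin at least $1$, and *loose* if no guard is violated by more than $1$.

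**Lemma 1.** *There are an even $d\ge6$, a positive integer $C$ and a program such that, whenever*
$$16^e\le CR\le2\cdot16^e,\tag{3}$$
*the following hold.*

*(a) If a loose run exists, then $\mathcal T_e$ is immortal and the path of the run is not eventually periodic.*

*(b) If $\mathcal T_e$ is immortal, there is a family of strict runs with $\Phi_R\le25C^2$ throughout, whose number of path prefixes grows exponentially with their length.*

*Proof.* **Step 1: a subroutine.** We use finitely many infinite stacks of bits, with instructions "push $a$" and "pop $a$". The latter is legal only if the top bit is $a$.

The subroutine expects $N\ge1$ ones above a zero on the first stack, and computes $e'=\lfloor\log_{16}N\rfloor$. It performs one step of $\mathcal T_{e'}$ on a configuration held in two other stacks. These contain the two half-tapes, with the state on top of one of them, coded in blocks of $e'+1$ bits. It also performs one step of $\mathcal T_{\rm ap}$ on two further stacks. It gets stuck if $\mathcal T_{e'}$ halts or if it reads a block that is not a code. Intermediate results are kept on scratch stacks above freshly pushed markers, so the old contents of those stacks are irrelevant.

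Converting $N$ to binary takes $O(N)$ instructions, and the rest takes a number polynomial in $e'$. Hence there is an integer $L_0$ such that the subroutine executes at most $L_0N$ instructions, whatever the other stacks contain. Add unused stacks so that there are $d-1$ in all, with $d\ge6$ even.

**Step 2: the program.** It repeats the following *round*.

1. Pass a *low test*, take either of two parallel idle edges, and push $0$ on the first stack.
2. One or more times, push $1$ on the first stack and increase $v$ by $1$.
3. Push $0$ on every stack, pass a *high test*, push another $0$ on the first stack, and pop all the zeros pushed in this item.
4. Execute the subroutine, decreasing $v$ by $1$ after every $L_0$-th instruction.
5. Decrease $v$ by $1$ any number of times.

The instruction count modulo $L_0$ is part of the vertex.

Choose $C$ with $C^2\ge4d+2$, and a power of two $\beta\ge5Cd$. For stack $j$, the instructions are the operations
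$$\text{push }a:\ (y_j,y_d)\mapsto(a+y_j/\beta,\ \beta y_d),\qquad \text{pop }a:\ (y_j,y_d)\mapsto(\beta(y_j-a),\ y_d/\beta).$$
The register $y_d$ only serves to make the determinant $1$. Tests and idle edges carry the identity. The guard is $\Phi_R\le C^2-1$ for the low test, $\Phi_R\ge4C^2+2$ for the high test, and $\Phi_R\le25C^2-1$ for all other edges.

**Step 3: proof of (a).** A loose run has $\Phi_R\le25C^2$ throughout. At the high test, this follows from the guard of the next edge. Thus $|y_j|\le5C$ and $|v|\le5CR$.

Just after "push $a$", and just before "pop $a$", the register is therefore within $5C/\beta<1/2$ of $a$. Match pops to earlier pushes in last-in, first-out order. By induction, the instructions on that stack between a matched pair cancel. The two bits of the pair must then agree, and the pair cancels too. Unmatched pops can be used to define the initial stack contents. So the run is a legal execution on stacks of bits.

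Since $v$ is bounded, the run cannot stay forever in item 2 or in items 4–5. After a finite prefix, it therefore consists of complete rounds.

Consider a round with $N$ repetitions of item 2. At the low test, $|v|\le CR$. At the high test, every stack register has modulus at most $5C/\beta$, because a zero has just been pushed. So does $y_d$, because the next push multiplies it by $\beta$. Hence $|y|^2\le1$ there, and $2CR\le|v|\le5CR$. It follows that
$$CR\le N\le6CR,$$
and (3) gives $e'=e$.

Every complete round thus performs one step of $\mathcal T_e$ without halting. Blocks that are never read can be replaced by blanks, so $\mathcal T_e$ is immortal. The path also records the states and scanned symbols of a computation of $\mathcal T_{\rm ap}$, so it is not eventually periodic.

**Step 4: proof of (b).** Load a nonhalting configuration of $\mathcal T_e$ and any configuration of $\mathcal T_{\rm ap}$. Represent a stack $a_0a_1\dots$ by $\sum_j a_j\beta^{-j}\in[0,2]$, and start at item 1 with $y_d=v=0$. In every round, take $N=\lceil3CR\rceil$. Item 4 decreases $v$ at most $N$ times, so item 5 can return it to $0$.

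Then $|y|^2\le4d$ and $0\le v\le4CR$ throughout, with $v=0$ at the low test and $v\ge3CR$ at the high test. All guards hold with margin $1$. The rounds have bounded length, and each contains a free choice of idle edge. ∎

### 4.2 Two affine maps generate all instructions

Let $J$ be the $d\times d$ matrix with ones on the diagonal and the first superdiagonal, and zeros elsewhere.

**Fact 3** ([15]). *For $d\ne4$, the matrices $J$ and $J^{\mathsf T}$ generate the group $SL_d(\mathbb Z)$.*

For a positive even integer $q$, put $X=\exp(q^{-1}\log J)$ and $Y=X^{-\mathsf T}$. These matrices are rational and unipotent, and they tend to $I$ as $q\to\infty$. Take $\lambda,\mu\in\mathbb Q(\mathrm i)$ of modulus greater than $1$, with $\mu$ not real. To two letters $\mathsf a,\mathsf b$ we assign the maps
$$g_{\mathsf a}(y,v)=(\lambda Xy+t_{\mathsf a},\ \mu v+c_{\mathsf a}),\qquad g_{\mathsf b}(y,v)=(\lambda^{-1}Yy+t_{\mathsf b},\ \mu^{-1}v+c_{\mathsf b}).$$
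A word acts by applying its letters in order.

**Lemma 2.** *The offsets can be chosen over $\mathbb Q(\mathrm i)$, with a prescribed one of $c_{\mathsf a},c_{\mathsf b}$ equal to zero, so that the semigroup generated by $g_{\mathsf a},g_{\mathsf b}$ is a group containing $\mathbb G$. A word that acts as an element of $\mathbb G$ contains both letters equally often.*

*Proof.* A word whose linear part on $y$ has determinant $1$ contains both letters equally often, since $|\lambda|>1$. This proves the last claim, and shows that such a word translates $v$.

Start with $t_{\mathsf a}=0$ and $t_{\mathsf b}=(1,0,\dots,0)^{\mathsf T}$, and let the unprescribed one of $c_{\mathsf a},c_{\mathsf b}$ be $1$. We will translate and rescale $y$, and rescale $v$. This changes only the offsets and preserves the prescribed zero.

**Step 1: the semigroup is a group.** The recurrence for tridiagonal determinants gives
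$$\det(J-sJ^{\mathsf T})=1-s+s^2-\dots+s^d.$$
So the eigenvalues of $JJ^{-\mathsf T}$ are distinct roots of unity, none equal to $1$. The map $g_{\mathsf a}^qg_{\mathsf b}^q$ has this linear part on $y$, and therefore has a fixed point and finite order on $y$. Let $g$ be a positive power of it that fixes every $y$.

In a word that acts as the identity, any one letter is inverted by the remaining letters, read cyclically. Thus the actions of words on $y$ form a group. For the same reason, it suffices to find a word containing both letters that is the identity on $(y,v)$.

The map $g$ translates $v$ by some $c$. If $c=0$, we are done. Otherwise, for each $j\ge0$, choose a word action $h_j$ such that $h_jg_{\mathsf a}^j$ fixes every $y$. This map translates $v$ by some $c_j$. Then $h_jg^lg_{\mathsf a}^j$ fixes every $y$ and translates $v$ by
$$c_j+l\mu^{-j}c.$$
Since $\mu$ is not real, finitely many of the $\mu^{-j}c$ have $0$ in the interior of their convex hull. For large $l$, so do the corresponding translations. They lie in $\mathbb Q(\mathrm i)$, so a nontrivial combination with nonnegative integer coefficients vanishes. This gives the required word. Call the resulting group $\Gamma$.

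**Step 2: linear parts.** The group $\langle X,Y\rangle$ contains $SL_d(\mathbb Z)$ by Fact 3. By the Smith normal form, $X=U\Delta V$ with $U,V\in SL_d(\mathbb Z)$ and $\Delta$ rational and diagonal, so it contains $\Delta$. Now $\det\Delta=1$, and $X$ has the entry $1/q$ with $q$ even. Hence some ratio $s=\Delta_{ii}/\Delta_{jj}$ has even denominator in lowest terms.

Let $E_{ij}(t)$ be the elementary matrix with off-diagonal entry $t$. Conjugating $E_{ij}(1)$ by powers of $\Delta$ and taking products gives $E_{ij}(t)$ for all $t\in\mathbb Z[s]\supseteq\mathbb D$. Signed permutations give the same for every pair of distinct indices. Therefore $\langle X,Y\rangle\supseteq SL_d(\mathbb D)$.

Let $H$ be the normal subgroup of $\Gamma$ that fixes every $v$. Commutators translate $v$, so $H$ contains the second derived subgroup of $\Gamma$. Scalars cancel in commutators, and $SL_d(\mathbb D)$ equals its own derived subgroup. Hence every matrix in $SL_d(\mathbb D)$ is the linear part of an element of $H$.

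**Step 3: translations of $y$.** Choose $\rho\in H$ with linear part $-I$, and move the origin of $y$ to its fixed point. Let $T$ be the group of translation vectors in $H$. If $h\in\Gamma$ acts on $y$ by $Ly+t$, then $h\rho h^{-1}\rho$ belongs to $H$ and translates by $2t$. Since $g_{\mathsf a}$ and $g_{\mathsf b}$ have no common fixed point on $y$, we get $T\ne0$.

The group $T$ is invariant under $SL_d(\mathbb D)$, and hence under the maps $E_{ij}(s)-I$ with $s\in\mathbb D$. Consequently $t_j\mathbb D^d\subseteq T$ for every coordinate $t_j$ of every $t\in T$. In particular, $T$ is closed under halving. So whenever $H$ contains $y\mapsto Ly+t$, it also contains $y\mapsto Ly$. After rescaling $y$ we have $\mathbb D^d\subseteq T$, and $H$ contains all elements of $\mathbb G$ that fix $v$.

**Step 4: translations of $v$.** On $v$, the maps $g_{\mathsf a}^q$ and $g_{\mathsf b}^q$ have different unique fixed points. Their commutator therefore translates $v$ by a nonzero amount, and its linear part on $y$ is in $SL_d(\mathbb Z)$. Multiply it by an element of $H$ to obtain a map $\tau$ whose linear part is $I$. Then $\tau\rho\tau\rho^{-1}$ fixes every $y$ and translates $v$ by a nonzero amount. Rescale $v$ to make this amount $1$. ∎

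### 4.3 Enforcing the program with one inequality

We now code the edges of the program as words. By Lemma 2, there are words $\bar{\mathsf a},\bar{\mathsf b}$ acting as the inverses of the two letters. We may assume that each contains a $\mathsf b$.

For an edge $E$, let $o_E$ be a word acting as its operation. Let $\alpha_E=\mathsf b$ if its guard is an upper bound, and $\alpha_E=\mathsf a$ otherwise. Its *codeword* is
$$w_E=\underbrace{\alpha_E\,\mathsf b\,\mathsf a^{n_E}\,\mathsf b}_{\text{header}}\ \bar{\mathsf b}\,\bar{\mathsf a}^{\,n_E}\,\bar{\mathsf b}\,\bar\alpha_E\ o_E,$$
which also acts as the operation of $E$.

In concatenations of codewords, all maximal strings of consecutive $\mathsf a$'s other than the displayed $\mathsf a^{n_E}$ have length bounded independently of the $n_E$. Choose the $n_E$ distinct and above this bound. The header of $E$ then occurs only at the beginning of a copy of $w_E$.

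A *window* is a word of length $m=2\max_E|w_E|$. It is *valid* if it occurs in the concatenation of codewords along some infinite path. A valid window contains a header. If it begins with the header of $E$, then it begins with $w_Ew_{E'}$ for a successor $E'$ of $E$. Hence **an infinite sequence whose windows are all valid codes a path after a finite prefix.**

Choose $G$ at least as large as every guard level, and large enough that $\Phi_R\le G$ during every codeword started from $\Phi_R\le25C^2$. One $G$ works for all $R\ge1$, because the letters act separately on $y$ and $v$. Let $\zeta_{\mathsf a}$ be the fixed point of $g_{\mathsf a}$, and put
$$G'=(\sqrt{G+2}+2|\zeta_{\mathsf a}|)^2.$$
Assign a level $\gamma$ to each window as follows.

| Window | First letter $\mathsf a$ | First letter $\mathsf b$ |
|---|---|---|
| valid, begins with the header of $E$ | level of $E$ | level of $E$ |
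| valid, does not begin with a header | $-1$ | $G+1$ |
| invalid | $G'+1$ | $-1$ |

We want to allow $\mathsf a$ only when $\Phi_R\ge\gamma$, and $\mathsf b$ only when $\Phi_R\le\gamma$. Here $\gamma$ is evaluated on the *upcoming* window. It can still be read from the present state, because a bounded solution of an expanding recursion is determined by its future inputs. The next lemma is a time-reversed variant, with a prescribed eigenvalue, of the approximation of fading-memory filters by state-affine systems (see [16]).

**Lemma 3.** *Let $\nu\in\mathbb Q(\mathrm i)$ with $|\nu|>1$. There are affine maps*
$$f_\alpha(\eta)=(\nu I+Z_\alpha)\eta+s_\alpha,\qquad \alpha\in\{\mathsf a,\mathsf b\},$$
*and an affine functional $\ell$, all over $\mathbb Q(\mathrm i)$, with the following properties. The $Z_\alpha$ are strictly lower triangular and can be taken arbitrarily small. For each letter sequence $(\alpha_i)$, the recursion $\eta_{i+1}=f_{\alpha_i}(\eta_i)$ has exactly one bounded solution, and it satisfies*
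$$|\eta_i|\le\tfrac12,\qquad|\ell(\eta_i)-\gamma(\alpha_i\dots\alpha_{i+m-1})|\le\tfrac15.$$

*Proof.* For bounded inputs $u_i$, the scalar recursion $\eta_{i+1}=\nu\eta_i+u_i$ has the unique bounded solution $\eta_i=-\sum_{j\ge0}\nu^{-j-1}u_{i+j}$. Applying this coordinate by coordinate gives existence and uniqueness for any strictly lower triangular $Z_\alpha$. It also gives bounds, and continuity in the coefficients, uniformly over letter sequences.

Let $\mathcal F$ be the set of all functions $(\alpha_i)\mapsto\ell(\eta_0)$ obtained in this way, in any dimension and with arbitrary complex coefficients. It is a vector space containing the constants. Take $F\in\mathcal F$ and a letter $\alpha$, and put
$$u_i=\mathbf 1[\alpha_i=\alpha]\,F(\alpha_{i+1}\alpha_{i+2}\dots)=\mathbf 1[\alpha_i=\alpha]\,\ell(f_\alpha(\eta_i)).$$
This is affine in $\eta_i$, with coefficients depending only on $\alpha_i$. Feeding it into a chain of new coordinates shows that $\sum_jp(j)\nu^{-j}u_j$ belongs to $\mathcal F$ for every polynomial $p$.

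The sequences $(p(j)\nu^{-j})_j$ are dense among summable sequences. Indeed, if a bounded sequence $(a_j)$ annihilates them all, then $\sum_ja_jz^j$ vanishes with all its derivatives at $z=1/\nu$, and hence is zero.

It follows that $u_0$ is in the uniform closure of $\mathcal F$. This closure is therefore stable under $F\mapsto\mathbf 1[\alpha_0=\alpha]F(\alpha_1\alpha_2\dots)$. By induction, it contains the indicator of every prefix, and hence $\gamma$.

Approximate $\gamma$, and then approximate the coefficients by Gaussian rationals. Multiplying the $j$-th coordinate by $\varepsilon^j$, for a small rational $\varepsilon>0$, makes the $Z_\alpha$ and the bounded solutions as small as required. ∎

Only the bound $1/4$, rather than $1/5$, is used below, so the constant term of $\ell$ may later be adjusted slightly.

The letters now act on $\omega=(y,\eta,v)$. Let $p(y,\eta)$ be a nonnegative continuous function, to be supplied by the PETC loop, and define
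$$\Theta_R(\omega)=\Phi_R(y,v)+|\eta|^2-\operatorname{Re}\ell(\eta)+p(y,\eta)/R^2.\tag{4}$$

**Definition 2.** An *orbit* is an infinite sequence of states $\omega_i$ and letters $\alpha_i$ such that $\alpha_i$ maps $\omega_i$ to $\omega_{i+1}$, with $\Theta_R(\omega_i)\ge0$ when $\alpha_i=\mathsf a$ and $\Theta_R(\omega_i)\le0$ when $\alpha_i=\mathsf b$. It is *strict* if all these inequalities are strict.

**Lemma 4.** *Suppose $|\lambda|>\|X^{-1}\|$ and $|\nu|>1+\|Z_{\mathsf a}\|$. For each $p$ there is $R_0$ such that the following hold whenever $R\ge R_0$ satisfies (3).*

*(a) If $\mathcal T_e$ is mortal, there is $i_0$ such that every orbit has $\alpha_i=\mathsf a$ for all $i\ge i_0$.*

*(b) If $\mathcal T_e$ is immortal, there is a family of bounded strict orbits whose letter sequences have exponentially many prefixes. Along each, the counts of the two letters differ by a bounded amount.*

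*(c) No orbit has an eventually periodic letter sequence with infinitely many $\mathsf b$'s.*

*Proof.* Choose $R_0\ge1$ so that $p/R_0^2\le1/4$ when $|y|^2\le G'$ and $|\eta|\le1/2$. Write $\gamma_i$ for the level of the window starting at step $i$.

We first show that every bounded orbit yields a loose run. Its filter component is the solution in Lemma 3. Since $p\ge0$, at each letter $\mathsf b$ we have $\Phi_R\le\gamma_i+1/4\le G+2$.

The map $g_{\mathsf a}$ expands distances from $\zeta_{\mathsf a}$ by a factor greater than $1$ in the norm $\Phi_R^{1/2}$. Looking ahead to the next $\mathsf b$ therefore gives $\Phi_R\le G'$. If there is no next $\mathsf b$, boundedness forces $(y,v)=\zeta_{\mathsf a}$, and the same bound holds. Consequently, at every step,
$$|\Theta_R-(\Phi_R-\gamma_i)|\le\tfrac34.\tag{5}$$

An invalid window beginning with $\mathsf b$ would give $\Theta_R>0$, and one beginning with $\mathsf a$ would give $\Theta_R<0$. Both contradict Definition 2. So all windows are valid, and the orbit codes a path after a finite prefix. At the first letter of each header, (5) shows that the guard is violated by less than $1$. This is a loose run.

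Next, the set $\{\Theta_R\le0\}$ is bounded. Enclose it in a closed ball centered at the fixed point of the letter $\mathsf a$. That letter expands distances from the center, so an orbit outside the ball stays outside and uses only $\mathsf a$. Thus an orbit that uses $\mathsf b$ at step $i$ has been in the ball up to step $i$.

For (a), suppose there is no such $i_0$. Then there are arbitrarily long orbit segments in the ball. The conditions of Definition 2 are closed, so a diagonal argument gives a bounded orbit. This yields a loose run, contradicting Lemma 1(a).

For (c), an orbit with infinitely many $\mathsf b$'s is bounded. If its letters were eventually periodic, its sequence of headers would be too, again contradicting Lemma 1(a).

For (b), code the runs of Lemma 1(b) and attach the bounded filter solutions. Then $\Phi_R\le G$ throughout, and (5) holds. The inequalities of Definition 2 are strict at the start of each header because the run is strict, and at other steps by the table. Distinct paths have distinct codes, and codewords have bounded length. Each codeword contains both letters equally often by Lemma 2. ∎

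### 4.4 Realization as a PETC loop

It remains to make (4) a relative-error condition. We do so near the scalar loop $\dot\xi=\varphi\,\xi(t_i)$, for which $M(t)=(1+t\varphi)I$.

**Theorem 1.** *Let $k\ge1$ be an integer, $k_*\in\{k,k+1\}$ and $\delta>0$. Let $\varphi\in\mathbb C$ satisfy*
$$\bar\sigma:=|k\varphi|/|1+k\varphi|\in(0,1).$$
*There exist*

- *an algebraic loop of even dimension with $B=I$, $\|A\|<\delta$ and $\|K-\varphi I\|<\delta$,*
- *numbers $m_k,m_{k+1}$ with $|m_j-(1+j\varphi)|<\delta$,*
- *an interval $\mathcal I\subset(\bar\sigma-\delta,\bar\sigma+\delta)$ and a computable sequence of intervals $\mathcal I_e\subset\mathcal I$, $e\ge e_0$, all of positive length with rational endpoints,*

*with the following properties for every $\bar k>k$. For $\sigma\in\mathcal I$, every nonzero state has inter-event time $k$ or $k+1$. For $\sigma\in\mathcal I_e$ and nonzero initial states:*

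*(a) If $\mathcal T_e$ is mortal, there is $i_0$ such that $\kappa(x_i)=k_*$ for all $i\ge i_0$ and all $x_0$.*

*(b) If $\mathcal T_e$ is immortal, the traffic entropy is positive. Moreover, some trajectory has $t_i=(k+\frac12)i+O(1)$, with $|x_i|$ bounded above and below by positive multiples of $|m_km_{k+1}|^{i/2}$.*

*(c) Every eventually periodic trace is eventually equal to $k_*$.*

*Proof.* We work over $\mathbb C$ and regard the result as a real system.

**Step 1: it suffices to prescribe two matrices.** Suppose $M_k,M_{k+1}$ have algebraic entries and
$$\|M_j-(1+j\varphi)I\|<\delta',\qquad j=k,k+1.\tag{6}$$
The rational function
$$\psi(s)=\frac{1+s+\dots+s^k}{1+s+\dots+s^{k-1}}$$
has $\psi(1)=(k+1)/k$ and $\psi'(1)=(k+1)/(2k)\ne0$. For small $\delta'$, the power series of its local inverse and of the logarithm define
$$U=\psi^{-1}\big((M_{k+1}-I)(M_k-I)^{-1}\big),\qquad A=\log U.$$
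Set $B=I$ and $K=\big(\int_0^ke^{As}ds\big)^{-1}(M_k-I)-A$. By (1),
$$M(j)-I=(I+\dots+U^{j-1})(I+\dots+U^{k-1})^{-1}(M_k-I).$$
Hence $M(k)=M_k$ and $M(k+1)=M_{k+1}$. The function $\psi^{-1}$ and its derivatives take algebraic values at algebraic points, so $U$ has algebraic entries by Hermite interpolation. The loop is therefore algebraic.

As $\delta'\to0$, we have $\|A\|\to0$ and $\|K-\varphi I\|\to0$. All these estimates come from power series in operator norm, so they do not depend on the dimension.

The quadratic $j\mapsto|j\varphi|^2-\bar\sigma^2|1+j\varphi|^2$ is strictly convex, negative at $0$, and zero at $k$. It is thus negative for $1\le j<k$ and positive at $k+1$. Also $1+(k+1)\varphi\ne0$, because $|\varphi|<|1+k\varphi|$.

Fix $\delta'\le\delta$ and an interval $\mathcal I$ around $\bar\sigma$ so small that (6) implies the stated bounds on $A$ and $K$, the invertibility of both $M_j$, and $\kappa(x)\in\{k,k+1\}$ for $x\ne0$ and $\sigma\in\mathcal I$. Only the check at time $k$ remains to be designed.

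**Step 2: the multipliers.** Associate $\mathsf a$ with the inter-event time $k_*$, and $\mathsf b$ with the other one. Call the letter associated with $k$ *short*. Put $\epsilon=1$ if $k_*=k$, and $\epsilon=-1$ otherwise. In this step and the next, "close" refers to a tolerance depending only on $\delta'$, $k$ and $\varphi$.

The point $u_0=1/(1+k\varphi)$ satisfies $|1-u_0|=\bar\sigma$. Choose nonreal $u_1,u_2\in\mathbb Q(\mathrm i)$ close to $u_0$, on a common circle of center $1$ and rational radius $\sigma_1$ in the interior of $\mathcal I$. Rational points are dense on that circle, so we can require that $u_1/u_2$ is neither real nor of modulus $1$. Order the two points so that
$$\mu=(u_1/u_2)^\epsilon$$
has modulus greater than $1$.

The circles through $u_1$ with centers $0$ and $1$ cross transversally there. We can therefore choose $\lambda,\nu\in\mathbb Q(\mathrm i)$ close to $1$, of modulus greater than $1$, with
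$$\epsilon\big(|1-u_1\lambda^{-\epsilon}|-\sigma_1\big)>0,\qquad\epsilon\big(|1-u_1\nu^{-1}|-\sigma_1\big)>0.\tag{7}$$

Apply Lemma 2 with $q$ large and with zero timer offset for the short letter. Then form the codewords, and apply Lemma 3 with small $Z_\alpha$. The hypotheses of Lemma 4 hold, and all linear parts are close to $I$.

Let $D$ be the linear part of the short letter on $r=(y,\eta)$, and put $W_r=I-uD^{-1}$. For $(u,\sigma_0)$ in a neighborhood of $(u_1,\sigma_1)$, consider
$$W_r^*P_rW_r-\sigma_0^2P_r=\epsilon I.\tag{8}$$
If the two diagonal blocks of $D$ were exactly $\lambda^\epsilon I$ and $\nu I$, then by (7) there would be a solution whose two blocks are positive multiples of $I$. By a Neumann series, for $q$ large enough and $Z_\alpha$ small enough, (8) has a block diagonal solution whose blocks are positive definite with condition number at most $4$. This solution is continuous in $(u,\sigma_0)$. The required smallness does not depend on the dimension, and we impose it in the choices above.

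**Step 3: homogeneous coordinates.** Move the origin of $r$ to the fixed point of the short letter. In the new coordinates, the part $|y|^2+|\eta|^2-\operatorname{Re}\ell(\eta)$ of (4) takes the form
$$|r|^2+2\operatorname{Re}(a^*r)+\theta_0.$$
We may assume $\theta_0\ne0$, by adjusting the constant term of $\ell$.

Let $\omega\mapsto D_j\omega+b_j$ be the map associated with inter-event time $j$, so that $b_k=0$. Define
$$\widehat M_j=m_j\begin{bmatrix}1&0\\b_j&D_j\end{bmatrix},\qquad j=k,k+1.$$
This matrix sends $z(1,\omega)$ to $m_jz(1,D_j\omega+b_j)$. We take $m_{k+1}\in\mathbb Q(\mathrm i)$ close to $1+(k+1)\varphi$, and $m_k=1/u$, where $u\in\mathbb Q(\mathrm i)$ near $u_1$ remains to be chosen. Then
$$W:=I-\widehat M_k^{-1}=\operatorname{diag}(1-u,\ W_r,\ 1-u\mu^{-\epsilon}).$$
Set
$$\sigma_0=|1-u\mu^{-\epsilon}|,\qquad\chi(u)=|1-u|^2-\sigma_0^2.$$
The real function $\chi$ has quadratic part $(1-|\mu|^{-2\epsilon})|u|^2$, and it vanishes at both $0$ and $u_1$. Its zero set is therefore a circle, and it takes both signs arbitrarily near $u_1$.

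**Step 4: the norm.** Choose $u$ so that $p_0=\epsilon\theta_0/\chi(u)$ is positive. Define
$$P=\begin{bmatrix}p_0&\pi^*&0\\\pi&P_r&0\\0&0&1\end{bmatrix},\qquad\pi=\epsilon\big((1-u)W_r^*-\sigma_0^2I\big)^{-1}a.$$
The inverse exists and stays bounded near $u_1$. Indeed, at $u_1$ we have $|1-u|=\sigma_0$, while by (7) no eigenvalue of $W_r$ has modulus $\sigma_0$. Block multiplication gives
$$W^*PW-\sigma_0^2P=\epsilon\begin{bmatrix}\theta_0&a^*&0\\a&I&0\\0&0&0\end{bmatrix}.\tag{9}$$

Let $u\to u_1$ on the chosen side. Then $p_0\to\infty$, while $\pi$ and $P_r$ converge. After multiplying the first coordinate by $\sqrt{p_0}$, the matrix $P$ tends to $\operatorname{diag}(1,P_r,1)$, and the offset $b_{k+1}$ becomes $b_{k+1}/\sqrt{p_0}\to0$.

For $u$ sufficiently near $u_1$, we therefore have $P\succ0$. By the bound on the condition numbers, each $\widehat M_j$ is also close to $m_jI$ in the operator norm of $|\cdot|_P$. Fix such a $u$, with $\sigma_0$ in the interior of $\mathcal I$.

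Write $\hat x$ for the present coordinates. The plant coordinates are
$$x=S\hat x,\qquad S=P^{1/2}\widehat M_k^{-1},\qquad M_j=S\widehat M_jS^{-1}.$$
These matrices have algebraic entries. The norm $\|M_j-m_jI\|$ equals the operator norm of $\widehat M_k^{-1}(\widehat M_j-m_jI)\widehat M_k$ for $|\cdot|_P$. Hence (6) holds, and Step 1 supplies the loop. It is now fixed.

**Step 5: the thresholds.** By the choice of $S$,
$$|M_kx-x|^2-\sigma^2|M_kx|^2=\hat x^*(W^*PW-\sigma^2P)\hat x.\tag{10}$$
Relate $\sigma$ and $R$ by
$$\sigma^2=\sigma_0^2-\epsilon R^{-2}.\tag{11}$$
For $\hat x=z(1,\omega)$, equation (9) shows that (10) equals $\epsilon|z|^2\Theta_R(\omega)$, where the function $p$ in (4) is $|(1,r,0)|_P^2$.

Every PETC trajectory with nonzero first coordinate $z$ is therefore an orbit in the sense of Definition 2. Conversely, every strict orbit is realized by a PETC trajectory. The subspace $z=0$ is invariant, and $\epsilon$ times (10) is positive definite on it. Its nonzero states thus always have inter-event time $k_*$.

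For large $e$, the values of $R$ in (3) exceed $R_0$, and (11) maps them onto an interval in $\mathcal I$ with algebraic endpoints. Compute a rational subinterval $\mathcal I_e$ of it. Statements (a)–(c) now follow from Lemma 4. For the size of $x_i$ in (b), note that $\omega_i$ is bounded, so $|x_i|$ is comparable to $|z_i|$, and each step multiplies $z_i$ by $m_k$ or $m_{k+1}$. ∎

### 4.5 Derived results for traffic models and stability

A real $\varphi$ gives a loop whose stability is evident but whose traffic cannot be analyzed exactly.

**Theorem 2.** *Let $\bar\sigma\in(0,1)$, let $1\le k<\bar k$ be integers, and put $\varphi=-\bar\sigma/(k(1+\bar\sigma))$. For sufficiently small $\delta$, the loop of Theorem 1 with $k_*=k+1$ has the following properties, where the input is a rational $\sigma\in\mathcal I$.*

1. *The function $V(x)=|x|^2$ satisfies $\dot V\le-cV$ along all solutions, with $c>0$ independent of $\sigma$.*
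2. *Problem 1 is $\Sigma_1$-complete. No computable function of $\sigma$ bounds the size of the smallest finite bisimulation whenever one exists.*
3. *It is undecidable whether the traffic entropy is positive. It is also undecidable whether some finite transition system, possibly nondeterministic, has exactly the traces of the traffic model.*
4. *No algorithm computes the SAIST with error less than $1/4$. For some $\varepsilon>0$, no algorithm computes the decay rate with error less than $\varepsilon$.*

*Proof.* For $0\le t\le k+1$, the matrices $M(t)$ and $\dot M(t)$ are close to $(1+t\varphi)I$ and $\varphi I$. Since $\varphi<0<1+(k+1)\varphi$, item 1 follows.

Now let $\sigma$ be the midpoint of $\mathcal I_e$. If $\mathcal T_e$ is mortal, Theorem 1(a) leaves finitely many traces, the origin contributing at most one more. If $\mathcal T_e$ is immortal, the entropy is positive, so there are infinitely many. Fact 1 and Proposition 1 give the first claims of items 2 and 3.

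Suppose $s(\sigma)$ were a computable bound as in item 2. Compute $N_1,\dots,N_{s(\sigma)+1}$. If two consecutive values agree, a finite bisimulation exists. Otherwise there are more than $s(\sigma)$ traces, so none exists. This would decide Problem 1.

In the immortal case, some trace contains $k$ infinitely often. A finite system that generates this trace also generates an eventually periodic one containing $k$ infinitely often. Theorem 1(c) excludes such a trace. In the mortal case, the finite bisimulation has exactly the required traces. This completes item 3.

The SAIST is $k+1$ in the mortal case, and at most $k+\frac12$ in the immortal case. The decay rate is at least $-\log\|M(k+1)\|/(k+1)$ in the former, and at most $-\log|m_km_{k+1}|/(2k+1)$ in the latter. As $\delta\to0$, these two bounds tend to
$$b(k+1)\qquad\text{and}\qquad\frac{k\,b(k)+(k+1)\,b(k+1)}{2k+1},$$
where $b(t)=-\log(1+t\varphi)/t$ is strictly increasing. For small $\delta$, they are separated by a gap independent of $e$. Either approximation in item 4 would therefore decide mortality. ∎

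**Remark 1.** The decay estimate of [1] is $b^*(r)=-\log r/(2T^*(r))$, where $T^*(r)$ is the longest time until a sample satisfies $V\le rV(x_0)$. It never exceeds the decay rate. Any valid exponent $b$ gives $T^*(r)\le-\log r/(2b)+O(1)$, so $b^*(r)$ converges to the decay rate as $r\to0$. By Theorem 2, however, no algorithm can choose $r$ to guarantee a prescribed accuracy, even under the assumptions of [1].

With a complex $\varphi$, the longer inter-event time can destabilize the loop.

**Theorem 3.** *Let $\bar\sigma\in(0,1)$, and let $1\le k<\bar k$ be integers. For every neighborhood of $\bar\sigma$, there are an algebraic loop with $B=I$ and an interval $\mathcal I$ in that neighborhood such that Problem 2, restricted to $\sigma\in\mathcal I$, is $\Sigma_1$-complete. The matrix $A+BK$ is Hurwitz, and periodic sampling with period $k$ is stabilizing. Moreover, no algorithm separates the thresholds that give GES from those that give an exponentially diverging trajectory.*

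*Proof.* Choose $w$ with $|w|=\bar\sigma$ and $0<\operatorname{Re}w<\bar\sigma^2/2$. Put $\varphi=w/(k(1-w))$. Then $|k\varphi|/|1+k\varphi|=\bar\sigma$, and
$$|1+k\varphi|=\frac1{|1-w|}<1,\qquad|(1+k\varphi)(1+(k+1)\varphi)|=\frac{|1+w/k|}{|1-w|^2}.$$
As $\operatorname{Re}w\uparrow\bar\sigma^2/2$, the last denominator tends to $1$ and the numerator to a limit greater than $1$. Fix $w$ so that the quotient exceeds $1$. The first inequality also gives $\operatorname{Re}\varphi<0$.

Apply Theorem 1 with $k_*=k$, taking $\delta$ so small that $A+BK$ is Hurwitz, $\|M(k)\|<1$ and $|m_km_{k+1}|>1$. Let $\sigma\in\mathcal I_e$.

If $\mathcal T_e$ is mortal, every nonzero trajectory uses only $M(k)$ after a bounded number of events, so the system is GES. If $\mathcal T_e$ is immortal, the trajectory in Theorem 1(b) diverges exponentially. Fact 1 and Proposition 1 complete the proof. ∎

**Remark 2.** The orbits in Lemma 4(b) are strict, so each of their finite prefixes is generated by an open set of initial states. In the immortal case, discarding a set of initial states of measure zero therefore removes neither the infinitely many traces in Theorem 2 nor the unbounded overshoot in Theorem 3.

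## 5 Numerical example

We have not computed the matrices of the construction, but the gaps between the two cases can be read from the scalar loop. Take $k=1$ and $\bar\sigma=1/2$. The values below are limits as $\delta\to0$.

In Theorem 2, $\varphi=-1/3$, so $m_1=2/3$ and $m_2=1/3$. A threshold coding a mortal machine gives a finite bisimulation, SAIST $2$, and decay rate $\frac12\log3\approx0.549$. A threshold coding an immortal machine gives positive entropy, SAIST at most $1.5$, and decay rate at most $\frac13\log\frac92\approx0.501$.

In Theorem 3, the choice $\operatorname{Re}w=0.1$ gives $\varphi\approx-0.143+0.467\,\mathrm i$. In the mortal case, every trajectory eventually contracts by a factor of about $0.976$ per checking period. In the immortal case, some trajectory grows by an average factor of about $1.147$ every three periods.

## 6 Conclusions

We have shown that the existence of a finite traffic bisimulation and global exponential stability are undecidable for linear PETC with the relative-error condition. This holds even when only the threshold varies. Enumeration of sampling sequences confirms either property whenever it holds, but no general algorithm can tell when to stop. Exact methods that always terminate must therefore restrict the class of loops or modify the controller, as in [1]. The planar and single-input cases remain open, as does the least dimension in which undecidability appears.
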